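# What the Sequential Mean Tracker Minimizes: A One-Third Threshold and a Square-Root Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential mean tracker (SMT) of Miyaguchi and Kajino (2019) is the self-tuning average inside the Cogra optimizer. It is a plug-in version of an oracle that minimizes estimation error, and only the oracle has been analyzed. We ask what SMT itself minimizes. We show that it is exactly a hypergradient method for a penalized one-step *prediction* error, and we prove two consequences. (i) Under Gaussian autoregressive noise, SMT is consistent for weak correlation and inconsistent for strong correlation. The two regimes meet at autocorrelation 1/3 as the effective dimension grows, whereas the oracle is consistent at every autocorrelation. (ii) After $n$ stationary steps with independent noise, SMT ignores a jump for order $\sqrt n$ steps and then recovers abruptly, at a time given by an explicit formula. All results concern the unmodified tracker from its own initialization.

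## 1 Introduction

We study the online estimation of a drifting mean. An estimator for this task needs a long memory while the mean is stable and a short one after it moves. The task arises in learning rate tuning, where variance-based SGD (vSGD) (Schaul, Zhang, and LeCun 2013) computes its step from running moments of the gradient.

Miyaguchi and Kajino (2019) observed that the estimator of vSGD reacts slowly after a long stationary period. They derived an oracle forgetting rate and proved it consistent even under strongly dependent noise. SMT replaces the unknown moments in this rate by moving averages. They expected SMT to inherit the oracle's consistency, but did not prove it.

The substitution needs scrutiny, because the averages that determine the rate are computed with that same rate. We address three questions. **(Q1)** What objective does the resulting rule follow? **(Q2)** When does following it give a consistent estimate? **(Q3)** Does it remove the slowdown seen in vSGD?

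Theorem 1 answers **(Q1)** with an exact identity: SMT tunes itself to predict the next observation. Chasing correlated noise helps prediction and harms estimation, and Theorem 2 locates the correlation at which this destroys consistency, answering **(Q2)**. Theorem 3 answers **(Q3)** in the negative and determines the delay to first order.

## 2 Problem Setting

We observe $x_t=g_t+\xi_t\in\mathbb R^d$, where the target $g_t$ is deterministic. The noise is stationary and centered, with
$$\xi_{t+1}=\phi\,\xi_t+\zeta_{t+1},\qquad 0\le\phi<1 .$$
Since SMT is scale equivariant, we normalize $\mathbb E|\xi_t|^2=1$. We use two models.

**Gaussian noise.** The $\zeta_t$ are independent $\mathcal N(0,(1-\phi^2)\Sigma)$, with $\Sigma\succ0$ and $\operatorname{tr}\Sigma=1$. The *effective dimension* is $r=1/\|\Sigma\|$. It equals $d$ for isotropic noise.

**Spherical noise.** Here $d\ge2$ and $\xi_1$ is uniform on the unit sphere. Given the past, $\zeta_{t+1}$ is uniform among the vectors of length $\sqrt{1-\phi^2}$ orthogonal to $\xi_t$. Thus $|\xi_t|=1$.

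In both models $\operatorname{tr}\operatorname{Cov}(\xi_s,\xi_t)=\phi^{|s-t|}$. We often omit the index $t$ and mark the next value with a prime.

## 3 Existing Method: SMT

### 3.1 The Oracle Rate

Consider the average $m'=am+\alpha x'$, with forgetting rate $a$ and gain $\alpha=1-a$. The oracle chooses $a$ to minimize $\mathbb E|m'-g'|^2$. By Theorem 1 of Miyaguchi and Kajino (2019), its risk tends to zero in both noise models, for every $\phi<1$, whenever $\sum_t|g_{t+1}-g_t|<\infty$.

### 3.2 The Plug-in Rate

SMT starts from $m_1=u_1=x_1$, $v_1=P_1=|x_1|^2$ and $\alpha_1=1/2$. It updates
$$m'=am+\alpha x',\quad v'=av+\alpha|x'|^2,\quad u'=au+\alpha m',\quad P'=aP+\alpha|m'|^2 .$$
For $t\ge2$ it sets
$$S=v-|m|^2,\quad V=P-|u|^2,\quad D=m-u,\quad Q=V+|D|^2,\quad \alpha=\frac{Q}{S+Q}.$$
Here $S$, $V$ and $|D|^2$ are the estimates $\overline\sigma^2$, $\overline\gamma^2$ and $\overline\delta^2$ of the original paper. We follow the order of its Algorithm 1, so all four averages use the most recently computed rate. (The first line of its Eq. (9) prints $\overline a_t$, which is not yet available at that point.)

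Almost surely $x_2\ne x_1$. Then $\alpha_2=1/3$, and $S,V>0$ for all $t\ge2$.

## 4 Main Results

### 4.1 The Objective of SMT

Let $e=x'-m$ be the prediction error and $\rho=\alpha/a$ the odds of the gain. Take the realized sequence of odds, multiply every term by $\exp\lambda$, and recompute $m$ with these prescribed gains. Write $\partial$ for the derivative at $\lambda=0$.

**Theorem 1.** *For every input sequence with $x_2\neq x_1$, we have $D=\partial m$. With $\psi(\rho)=\exp(\rho)/(1+\rho)$ and $t\ge2$,*
$$\frac{\rho'}{\rho}=1+\frac{2a\,D\cdot e-\alpha^2|e|^2}{S+\alpha|e|^2}
=1-\frac{a^2}{\psi(\rho)S'}\;\partial\big(\psi(\rho)|e|^2\big).\tag{1}$$

The vector that SMT uses as a bias estimate is therefore a derivative. SMT performs normalized multiplicative gradient descent on the squared prediction error, with a penalty factor $\psi(\rho)=1+O(\rho^2)$.

### 4.2 A Threshold at One Third

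With a fixed rate $a$ and a constant target, the stationary mean squared prediction error is $2(1-\phi)/[(1+a)(1-a\phi)]$. It is minimized by letting $a\to1$ exactly when $\phi\le1/3$ (Cox 1961). This suggests a threshold for SMT. It does not prove one, because the gain of SMT changes on the same time scale as its estimate.

**Theorem 2.**

*(a) Let the noise be Gaussian with $\phi<\frac{r}{3r+2}$, and let $\sum_t|g_{t+1}-g_t|<\infty$. Then $m_t-g_t\to0$ almost surely and in mean square.*

*(b) Let the noise be Gaussian with $\phi>\frac{r+2}{3r+2}$, and let $g_t\equiv g$. Then almost surely $m_t$ does not converge to $g$.*

*(c) For every $\phi>1/3$ there are $d_0$ and $c>0$ such that, for spherical noise in any dimension $d\ge d_0$ and $g_t\equiv g$,*
$$\liminf_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E|m_t-g|^2\ge c .$$

Both Gaussian bounds tend to $1/3$ as $r\to\infty$. In every dimension, SMT is consistent for $\phi<1/5$, which includes independent noise, and inconsistent for $\phi>3/5$. Part (c) shows that the oracle's risk guarantee is false for SMT, even with bounded noise and no drift.

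### 4.3 A Square-Root Delay

Let the noise be Gaussian with $\phi=0$. Let $g_t=g$ for $t\le n$ and $g_t=g+\Delta$ afterwards, with $\Delta\ne0$ fixed. Define
$$N_\beta=\min\{k\ge0:|m_{n+k}-g-\Delta|\le\beta|\Delta|\},\qquad
T_n=\int_0^\infty\frac{ds}{V_n+|D_n+s\Delta|^2}.$$
We write $X_n=\Theta_{\rm p}(y_n)$ if both $X_n/y_n$ and its reciprocal are tight.

**Theorem 3.** *As $n\to\infty$:*

*(a) $|m_n-g|=O_{\rm p}(n^{-1/2})$ and $\alpha_n=\Theta_{\rm p}(1/n)$.*

*(b) $T_n=\Theta_{\rm p}(\sqrt n)$, and $N_\beta/T_n\to1$ in probability for every $\beta\in(0,1)$.*

Since $T_n$ does not depend on $\beta$, removing 1% of the error takes asymptotically as long as removing 99%. The oracle, in contrast, has a gain of order one at the first step after the jump.

### 4.4 Discussion

SMT still reacts faster than the estimator of vSGD. That estimator updates $m$ and $v$ with gain $1/\tau$ and sets $\tau'=(1-|m'|^2/v')\tau+1$.

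**Proposition 4.** *Fix $B$ and $\Delta\ne0$. Start the estimator of vSGD with $\tau\ge n/B$, $|m|^2\le B/n$ and $v\ge1/2$, and feed it independent inputs $\Delta+\xi_t$. For some $c>0$, with probability tending to one, $|m|=O(n^{-1/3})$ throughout the first $cn^{2/3}$ steps.*

For $n=10^4$ the two scales are $n^{1/2}=100$ and $n^{2/3}\approx464$. This agrees qualitatively with the first experiment of Miyaguchi and Kajino (2019). That experiment also feeds the estimate back into SGD, whereas our results concern an externally given stream.

## 5 Related Work

The consistency theorem of Miyaguchi and Kajino (2019) and the convergence proof of Schaul, Zhang, and LeCun (2013) both concern oracle rates. George and Powell (2006) earlier derived a greedy risk-minimizing step size for independent noise and proposed a different plug-in rule. We know of no previous convergence, divergence or delay theorem for SMT itself.

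Theorem 1 places SMT among gradient-based step-size rules (Benveniste, Métivier, and Priouret 1990; Sutton 1992; Kushner and Yang 1995). The closest is Sutton's IDBD, which maintains a similar derivative by design. Kushner and Yang analyze step-size adaptation in the limit of a small meta step. SMT has no such parameter, and its consistency is decided at the boundary $\alpha=0$. The constant $1/3$ for fixed-rate prediction is due to Cox (1961). Our contribution is that it governs the consistency of a rule designed for estimation.

Khodadadian (2026) quantifies the cost of correlated noise for tracking with prescribed step sizes. Restart methods (Gafni, Iyengar, and Zeevi 2026) use explicit change tests, and such tests can have delay logarithmic in the time between false alarms (Lorden 1971). Neither line covers the feedback in SMT.

Our proofs borrow perturbed Lyapunov functions (Kushner and Yin 2003), the treatment of summable errors of Robbins and Siegmund (1971), and Hardy's inequality (Hardy, Littlewood, and Pólya 1952).

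## 6 Proofs

### 6.1 Pathwise Facts

The formula for the variance of a mixture gives
$$\begin{aligned}
S'&=a(S+\alpha|e|^2),& V'&=a(V+\alpha|D+\alpha e|^2),\\
D'&=a(D+\alpha e),& Q'&=a(V+|D+\alpha e|^2).
\end{aligned}\tag{2}$$
At time $t$, let $w_s=\alpha_{s-1}\prod_{j=s}^{t-1}a_j$, with $\alpha_0=1$. These weights sum to one, and
$$S_t=\sum_{s\le t} w_s|x_s-m_t|^2,\qquad V_t=\sum_{s\le t} w_s|m_s-u_t|^2.\tag{3}$$
Moving the origin translates $m$ and $u$ and leaves $S,V,D,\alpha$ unchanged.

**Proof of Theorem 1.** Since $\partial\alpha=a\alpha$, we have $\partial m'=a\,\partial m+a\alpha e$. This is the recursion for $D$, and both start at zero. Dividing $Q'$ by $S'$ and using $\rho=Q/S$ gives the first equality in (1). The second follows from $\partial|e|^2=-2D\cdot e$ and $\partial\log\psi=\alpha^2/a$. ∎

Put
$$L=P+Q=2V+|u|^2+|D|^2,\qquad \omega=\frac{\alpha|e|^2}{S+\alpha|e|^2}.$$
Note that $|m|^2\le2L$, $Q\le2P+2|m|^2$ and $P\le2Q+2|m|^2$.

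**Lemma 5.** *For $t\ge2$:*

1. *$\alpha\le4/5$.*
2. *$\alpha'\le2\alpha$ and $|\alpha'-\alpha|\le15\alpha\sqrt\omega$.*
3. *$V'=a^2V+\alpha Q'$ and $V\ge\alpha Q/2$.*
4. *If $|x_t|^2=O(t)$, as holds almost surely in our models, then $\sum_t\alpha_t=\infty$.*
5. *$L'-L=2a\alpha\,D\cdot x'+\alpha^2(|x'|^2-2S-L)$.*

*Proof.* (1) This is Hardy's inequality. By Cauchy–Schwarz,
$$(2+\alpha)|m'|^2\le2a|m|^2+4\alpha|x'|^2,$$
so $P+2|m|^2\le4v$ by induction. Placing the origin at $m_t$ gives $Q\le4S$.

(2) Since $|D|^2\le\rho S$, the term of (1) containing $D\cdot e$ has modulus at most $2\sqrt{\omega(1-\omega)}$. The other term is $-\alpha\omega$. Thus $\rho'\le2\rho$ and $|\rho'-\rho|\le3\rho\sqrt\omega$. Now use $\alpha=\rho/(1+\rho)$ and $\rho\le5\alpha$.

(3) The identity follows from (2). It gives $V'\ge\alpha Q'\ge\alpha'Q'/2$, and $V_2=Q_2/2$.

(4) If the sum were finite, $V'\ge aV$ would bound $V_t$ away from zero. Since $S_t+Q_t=O(t)$, this gives $\alpha_t\ge c/t$, a contradiction.

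(5) Add $P'$ and $Q'$, using $|m'|^2+a\alpha|e|^2=a|m|^2+\alpha|x'|^2$. This gives
$$L'=aL+2a\alpha D\cdot x'+a\alpha(|m|^2-2D\cdot m)+\alpha^2|x'|^2 .$$
Substitute $|m|^2-2D\cdot m=L-2Q$ and $aQ=\alpha S$. ∎

### 6.2 Recurrence

We first show that under Gaussian noise, for every $\phi$, SMT repeatedly comes close to the ideal state $L=0$, $v=1$.

**Conventions.** At time $t$ we place the origin at $g_{t+1}$. A step consists of an update with input $\xi'$, whose result carries the prime, followed by a translation of length $h_t=|g_{t+2}-g_{t+1}|$. We assume $\sum h_t<\infty$.

Conditional expectation is written $\mathbb E_t$. Constants $c,C>0$ may change from line to line. They do not depend on the small parameters $\epsilon,\delta,\eta$ unless stated, and for spherical noise they do not depend on $d$. The symbol $\mathcal O(y)$ denotes a term bounded by $Cy(1+|\xi|+|\xi'|)^C$.

Let $W=\alpha^2\exp|\xi|$. Since $\alpha'\le2\alpha$ and $|\xi'|\le\phi|\xi|+|\zeta'|$, any fixed term of the following form satisfies
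$$\mathbb E_t\big[\mathcal O(\alpha^2)+\mathcal O(W')\big]\le W/8+C\alpha^2.\tag{4}$$
In particular, $|\mathbb E_t\mathcal O(\epsilon\alpha^2)|\le C\epsilon W$. Define
$$b=\frac{\phi}{1-\phi},\qquad b_2=\frac{\phi^2}{1-\phi^2},\qquad\kappa=1+2b,\qquad z=(1+b)\xi'-b\xi .$$
Then $\mathbb E_tz=0$. The conditional covariance of $z$ is $\kappa\Sigma$ for Gaussian noise and at most $\kappa I/(d-1)$ for spherical noise. Finally, let
$$Z=\big(m+b\alpha\xi,\ v-1+b_2\alpha(|\xi|^2-1)\big),\qquad G=4|Z|^2+P+W .$$
Then $G\asymp L+(v-1)^2+W$, and the translation changes $G$ by at most $Ch_t(1+G)$.

**Lemma 6.** *In both noise models,*
$$\mathbb E_tG'\le(1-\alpha/2)G-3W/8+C\alpha^2+\mathbb E_t\mathcal O(\alpha\omega).$$

*Proof.* By Lemma 5(2), $Z'=aZ+\alpha X+\mathcal O(\alpha\sqrt\omega+\alpha^2)$, where
$$X=\big(z,\ (1+b_2)(|\xi'|^2-1)-b_2(|\xi|^2-1)\big),\qquad\mathbb E_tX=0 .$$
The inequality $|y_1+y_2|^2\le|y_1|^2/a+|y_2|^2/\alpha$ gives
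$$\mathbb E_t|Z'|^2\le a|Z|^2+\mathbb E_t\mathcal O(\alpha^2+\alpha\omega).$$
Also $P'\le aP+2\alpha|Z|^2+\mathcal O(\alpha^2)$. Combine these bounds with (4). ∎

**Lemma 7.** *For Gaussian noise and every $\phi$, $\liminf_tG_t=0$ almost surely.*

*Proof.* Fix $\eta\in(0,1)$. We have $\mathcal O(\alpha\omega)\le\eta\omega+\mathcal O(\alpha^2/\eta)$ and
$$\omega\le-\log(1-\omega)\le\log(S'/S)+5\alpha .$$
Since $S\le1+C\sqrt G$, we can choose $C$ so that $\tilde G=G-\eta\log S+C\ge1+G/2$. Lemma 6 and (4) give
$$\mathbb E_t\tilde G'\le\tilde G-\alpha(G/2-5\eta-C_\eta\alpha).\tag{5}$$
Consider the following sets of attainable states:
$$\mathcal A=\{G\le14\eta\},\qquad\mathcal B=\{\alpha\ge\eta/C_\eta,\ G\le12\eta+2C_\eta\}.$$
Let $\Pi_t=\prod_{s\ge t}(1+Ch_s)$, which tends to one. Outside $\mathcal A\cup\mathcal B$, the process $\Pi_t\tilde G_t$ is a positive supermartingale with expected decrement at least $\eta\alpha_t$. By Lemma 5(4), $\mathcal A\cup\mathcal B$ is visited infinitely often.

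We claim that there are $k$ and $p>0$ such that, at all large times, the state moves from $\mathcal B$ to $\mathcal A$ within $k$ steps with conditional probability at least $p$.

The closure of $\mathcal B$ is compact in the coordinates $(m,D,S,\alpha,\xi)$. The update is continuous wherever $S+\alpha|e|^2>0$, the Gaussian transition density is positive and continuous, and $h_t\to0$. It therefore suffices to find, from each point of the closure, a finite input sequence that makes $G$ arbitrarily small. Fix a small $\bar\alpha$ and proceed as follows.

1. Use one input with $e\ne0$ and $D+\alpha e\ne0$, so that $S,V>0$.
2. Use many zero inputs. By the argument of Lemma 5(4), $m,v,P\to0$.
3. Use inputs with $D\cdot e\le0$ and $\alpha|e|^2=S$. Each gives $\rho'\le\rho(1-\alpha/2)$, $S'\le2S$ and $|m'|\le|m|+\sqrt S$. Since $\rho\le4$, we reach $\alpha\le\bar\alpha$ within a number of steps depending only on $\bar\alpha$. If stage 2 was long enough, $m,v,P$ are still as small as we wish.
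4. Use one input with $D\cdot e\le0$ and $\alpha|e|^2=1$, and then one zero input. Now $|m|^2$, $P$, $|v-1|$ and $W$ are $O(\bar\alpha)$, and so is $G$.

This proves the claim. By the conditional Borel–Cantelli lemma, $\mathcal A$ is visited infinitely often. As $\eta$ was arbitrary, the lemma follows. ∎

### 6.3 Local Drift

Let $\mathcal U=\{G\le\epsilon^2\}$, with $\epsilon$ small. On $\mathcal U$,
$$|m|=O(\epsilon),\quad S=1+O(\epsilon),\quad\alpha=O(\epsilon^2),\quad|D|^2\le Q=\alpha(1+O(\epsilon)).$$
Since $\omega=\mathcal O(\alpha)$ there, Lemma 6 gives
$$\mathbb E_tG'\le(1-\alpha/2)G-W/4+C\alpha^2.\tag{6}$$
Expanding (1) and (2), with $\alpha'-\alpha=aa'(\rho'-\rho)$, gives
$$\begin{aligned}
\alpha'-\alpha&=2\alpha D\cdot\xi'+\mathcal O(\epsilon\alpha^{3/2}),\\
D'-D&=\alpha\xi'+\mathcal O(\epsilon\alpha),\\
V'-V&=2\alpha|D|^2-\alpha^2+\mathcal O(\epsilon\alpha^2).
\end{aligned}\tag{7}$$
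Hence $\alpha'D'-\alpha D=\alpha^2\xi'+2\alpha(D\cdot\xi')D+\mathcal O(\epsilon\alpha^2)$. Put
$$K_0=L+2b\alpha D\cdot\xi,\qquad M=\kappa\alpha^2I+4b\alpha DD^\top .$$
Lemma 5(5) now yields, in both noise models,
$$K_0'-K_0=2\alpha D\cdot z+\xi'^\top M\xi'-2\alpha^2+\mathcal O(\epsilon\alpha^2).\tag{8}$$

For Gaussian noise we add one more correction. Since $b_2\kappa=b^2$,
$$K:=K_0+b_2\,\xi^\top M\xi=|D+b\alpha\xi|^2+2V+|u|^2+4bb_2\,\alpha(D\cdot\xi)^2.\tag{9}$$
Thus $K\ge2V$ everywhere, and $K\le CG$ on $\mathcal U$. By (7), $M'-M=\mathcal O(\epsilon\alpha^2)$. Moreover, $(1+b_2)\mathbb E_t\xi'\xi'^\top-b_2\xi\xi^\top=\Sigma$. On $\mathcal U$ we therefore have $K'-K=2\alpha D\cdot z+\mathcal O(\alpha^2)$ and
$$\mathbb E_tK'-K=(\kappa-2)\alpha^2+4b\alpha D^\top\Sigma D+\mathbb E_t\mathcal O(\epsilon\alpha^2).\tag{10}$$
The coefficient $\kappa-2$ changes sign at $\phi=1/3$.

### 6.4 Proof of Theorem 2

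**Part (a).** The hypothesis says that $\gamma=2-\kappa-2b/r>0$. Let
$$F=K-(2b/r)V+\delta G .$$
Then $F\ge\delta G$ everywhere and $F\le CG$ on $\mathcal U$. By (6), (7), (10) and $D^\top\Sigma D\le|D|^2/r$,
$$\mathbb E_tF'-F\le-(\gamma-C\delta)\alpha^2-(\delta/4-C\epsilon)W\quad\text{on }\mathcal U .$$
Fix $\delta$ small. The right side is then nonpositive for all small $\epsilon$. After enlarging the constant in $\Pi_t$, the process $\Pi_t(1+F_t)-1$ is a nonnegative supermartingale until the exit from $\mathcal U$. From a state in $\mathcal U$ at time $t$, the probability of ever leaving is thus at most
$$\frac{\Pi_t(1+CG_t)-1}{\delta\epsilon^2}.\tag{11}$$
By Lemma 7 and Lévy's zero–one law, $\limsup G_t\le\epsilon^2$ almost surely. Hence $G_t\to0$, and $m_t-g_t\to0$ in the original coordinates.

For mean-square convergence it suffices to show $\sup_t\mathbb EG_t<\infty$, because $|m|^4\le v^2\le C(1+G)$. Fix $\epsilon$. Choose $\eta$ and $t_0$ so that $\mathcal A\subset\mathcal U$ and, after $t_0$, the claim in Lemma 7 holds and (11) is at most $1/2$ on $\mathcal A$. Divide the time after $t_0$ into cycles with three stages.

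1. Wait for $\mathcal A\cup\mathcal B$.
2. Wait at most $k$ steps for $\mathcal A$, and end the cycle if it is not reached.
3. Wait for the exit from $\mathcal U$.

Each cycle lasts forever with conditional probability at least $p/2$, so the expected number of cycles is finite.

Truncate the cycles at any fixed time. By (5), the conditional expected increase of $\Pi\tilde G$ is at most zero in stage 1 and at most $Ck$ in stage 2. In stage 3, including its exit step, we have $S\ge1/10$ and hence $\tilde G\le C(1+F)$. This has bounded expectation by optional stopping. Finally, $\mathbb E\tilde G_{t_0}<\infty$, since $S_t\ge5^{-t}|x_2-x_1|^2$. Summing over cycles gives $\sup_t\mathbb E\tilde G_t<\infty$. ∎

**Part (b).** Now $\gamma=\kappa-2-2/r>0$, and there are no translations. Since $\alpha'|\xi'|^2\le2v'$, formula (9) gives, at all times,
$$K\le C(L+\alpha)(1+v)\le C(1+G)^2.\tag{12}$$

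*Step 1: the state leaves $\mathcal U$ infinitely often.* On $\mathcal U$, each $Y\in\{K,K',L'\}$ equals $L+\mathcal O(\alpha^{3/2})$. Each also satisfies $Y\ge c\alpha^2$, by Lemma 5(3). As $\alpha\le CL$, we get $L\le2Y+\mathcal O(\alpha^2)$, and so $1/Y=\mathcal O(1/L)$. It follows that $1/K=(1+\mathcal O(\epsilon))/L$.

Expand $\log K'$ around $K$ to second order. The remainder is $\mathcal O(\alpha^{9/2}/L^3)=\mathcal O(\epsilon\alpha^2/L)$. By (10),
$$L\,\mathbb E_t\log\frac{K'}K\ge(\kappa-2)\alpha^2+\Big(4b-\frac{2\kappa\alpha}L\Big)\alpha D^\top\Sigma D-C\epsilon W\ge\gamma\alpha^2-C\epsilon W .$$
The last step uses $\alpha/L\le1+O(\epsilon)$ and $4b-2\kappa=-2$.

By (4), $\mathbb E_t[W'/L']\le(W/8+C\alpha^2)/L$. Together with (6), this shows that
$$H=-\log K+\delta(W/L+G)$$
has nonpositive drift on $\mathcal U$ when $\delta$ and then $\epsilon$ are small. By (12), $H$ is bounded below everywhere. On the event that the state eventually stays in $\mathcal U$, the process $H$ therefore converges, so $\liminf K>0$. This contradicts Lemma 7.

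*Step 2: $L_t$ does not tend to zero.* By (6) and (10), $J=G-\Lambda K$ has nonpositive drift on $\mathcal U$ when $\Lambda$ is large and then $\epsilon$ is small.

Suppose the state is in $\mathcal U$ and $L\le\eta$. Then $\alpha\le C\eta$, and Lemma 5(5) gives $L'\le2L+2\alpha v'$. By (12), $K'\le C\eta(1+G')$. Thus, for small $\eta$, we have $J+C\eta\ge G/2$ up to and including the exit from $\mathcal U\cap\{L\le\eta\}$.

Start at the first time after $n$ at which $G,L\le\eta$, which is finite by Lemma 7. By optional stopping, the probability that the exit occurs with $G>\epsilon^2$ is at most $C\eta/\epsilon^2$. By Step 1, such an exit must occur if $L_t\le\eta$ for all $t\ge n$. Letting $n\to\infty$ and then $\eta\to0$ gives $\Pr(L_t\to0)=0$.

Finally, $m_t\to0$ would imply $P_t\to0$ by Lemma 5(4), and hence $L_t\to0$. ∎

**Part (c).** Here $\kappa>2$ and $v\equiv1$, and each $\mathcal O$ term is an ordinary $O$ term. Lemma 5 gives $w_{s-1}\ge w_s/10$, and $w_1\le1/2$. Since $|\xi_s-\xi_{s-1}|^2=2(1-\phi)$, pairing consecutive terms in (3) gives $S\ge(1-\phi)/40$. At all times, therefore,
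$$\alpha\asymp Q,\qquad V\ge c\alpha^2,\qquad G\asymp L .$$

Let $F=K_0-\delta G$. For small $\delta$ and $\epsilon$, we have $L/2\le F\le2L$ on $\mathcal U$ and one step later. By (6) and (8),
$$\mathbb E_tF'\ge(1+c_0\alpha)F\quad\text{on }\mathcal U,$$
where $c_0>0$ depends only on $\phi$ and $\delta$. From (8) and the recursion for $Z$ in Lemma 6, we also have $F'-F=\alpha y\cdot z+O(\alpha L)$. Here $y$ is known at time $t$ and $|y|\le C\sqrt L$. Hence
$$|F'/F-1|\le C\epsilon,\qquad\mathbb E_t(F'/F-1)^2\le C\alpha(1/d+\epsilon).$$
Put $q=3/c_0$. For small $\epsilon$ and large $d$, Taylor's formula gives $\mathbb E_t(F'/F)^{-q}\le1-2\alpha$. Define
$$H=\max(F,L/2)^{-q}/V .$$
Since $V'\ge aV$ and $\alpha/V\ge c$, for small $\epsilon$ we obtain
$$\mathbb E_tH'\le(1-\alpha)H\le H-1\quad\text{on }\mathcal U .$$

Fix $\epsilon$ and allow constants to depend on it. Outside $\mathcal U$, both $L$ and $L'\ge a(P+V)$ are bounded below, and $F$ and $L$ change by $O(\alpha)$. By (2),
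$$H'\le\frac{(1+C\alpha)H}{1+\alpha|D+\alpha e|^2/V}.$$
So either $H'\le H$ or $|D+\alpha e|^2\le CV$. In the second case $\alpha\le CQ\le C(V+\alpha^2)\le CV$, and $H'-H\le C\alpha/V\le C$.

Since $H\ge0$ and $H_2\le C$, summing the drifts gives
$$\liminf_n\frac1n\sum_{t=2}^{n}\Pr(G_t>\epsilon^2)\ge c .$$
Outside $\mathcal U$ we have $|m|^2+\alpha\ge c$. We also always have $\mathbb E_t|m'|^2\ge(1-\phi^2)\alpha^2$. Thus $|m|^2+\mathbb E_t|m'|^2\ge c$ outside $\mathcal U$, which proves (c). ∎

### 6.5 Proof of Theorem 3

**Part (a).** Consider the stream without a jump, and take $g=0$. Suppose a step starts and ends in $\mathcal U$. Then $\alpha|e|^2=S'/a-S=O(\epsilon)$, so Lemma 5 gives $Q'\asymp Q\asymp\alpha$ and $V'\asymp V$. Hence
$$\frac1{V'}-\frac1V=\frac{(1-a^2)V-\alpha Q'}{VV'}\le C-c\Big(\frac\alpha V\Big)^2.\tag{13}$$
We showed above that $G_t\to0$. So almost surely $V_t\ge c_1/t$ for all large $t$, with $c_1>0$ constant.

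Let $\mathcal E_n$ be the event that the state is in $\mathcal U$ and $V_t\ge c_1/t$ for all $t\in[t_0,n]$. Then $\Pr(\bigcap_n\mathcal E_n)\to1$ as $t_0\to\infty$. Put $F=L+(2|m|^2+P)/10$. By Lemma 5(5) and $\mathbb E_t|m'|^2=a^2|m|^2+\alpha^2$,
$$\mathbb E_tF'-F\le-\frac{\alpha^2}2+\frac{3\alpha^2-\alpha|m|^2-\alpha P}{10}\le-c\alpha F\quad\text{on }\mathcal U.\tag{14}$$
Thus $f_n=\mathbb E[F_n;\mathcal E_n]$ is nonincreasing. We claim that, for large $n$,
$$f_{3n}\le f_n/6+C/n.\tag{15}$$

*Case 1: $V_s\ge B/n$ for some $s\in[n,2n]$.* On $\mathcal E_{3n}$, (13) gives $1/V_{s+j}\le n/B+Cj$. Hence $\sum_{t=n}^{3n-1}\alpha_t\ge c\log B$. By (14), the process $F_t\exp(c\sum_{j=n}^{t-1}\alpha_j)\mathbf 1_{\mathcal E_t}$ is a supermartingale. For a large fixed $B$, this case therefore contributes at most $f_n/6$.

*Case 2: $V_s<B/n$ throughout $[n,2n]$.* Let $\mathcal E$ be the intersection of this event with $\mathcal E_{2n}$. By (14), the contribution is at most $\mathbb E[F_{2n};\mathcal E]$.

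On $\mathcal E$, summing (13) gives $\sum_{t=n}^{2n-1}\alpha_t^2\le C/n$, and hence $\sum_{t=n}^{2n-1}\alpha_t\le C$. Let
$$R=\max_{n<s\le2n}\Big|\sum_{t=n}^{s-1}\alpha_t\xi_{t+1}\Big| .$$
Stop this martingale before $\sum\alpha_t^2$ exceeds $C/n$. Doob's inequality then gives $\mathbb E[R^2;\mathcal E]\le C/n$.

On $\mathcal E$ we have $\alpha_t\ge c/n$. The weights in (3) at time $2n$ thus satisfy $w_s\ge c/n$ for $n<s\le2n$, and $\sum_{n<s\le2n}|m_s-u_{2n}|^2\le C$. Choose $s_1\in(n,4n/3]$ and $s_2\in[5n/3,2n]$ with $|m_{s_i}-u_{2n}|\le C/\sqrt n$. Summation by parts gives
$$\Big|m_s-m_{s_1}\prod_{t=s_1}^{s-1}a_t\Big|\le2R\qquad(s_1\le s\le2n).$$
For $s=s_2$ the product is at most $1-c$, so $|m_{s_1}|\le C(R+n^{-1/2})$. The same bound follows for $|u_{2n}|$ and $|m_{2n}|$. Therefore $F_{2n}\le C(R^2+1/n)$ on $\mathcal E$, which proves (15).

Iterating (15) gives $f_n=O(1/n)$, so $L_n=O_{\rm p}(1/n)$. Together with $V_n\ge c_1/n$ and $S_n\to1$, this proves (a). ∎

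**Part (b).** Count time from the jump, so that index $0$ means time $n$. By (a), we may condition on a state with $V_0\ge1/(Bn)$, $L_0\le B/n$ and $S_0=1+o(1)$. Constants may now depend on $B$, $\Delta$ and $\beta$. Put
$$s_k=\sum_{j<k}\alpha_j,\qquad\ell_k=n^{-1/2}+s_k,\qquad q(s)=V_0+|D_0+s\Delta|^2 .$$
Then $q(s)\asymp(n^{-1/2}+s)^2$, so $T_n\asymp\sqrt n$.

*The waiting phase.* Keep the origin at the old mean. Let $\nu$ be the first $k$ with $s_k\ge n^{-1/10}$ or $\alpha_k>2q(s_k)$. It is finite by Lemma 5(4). For $j<\nu$ we have $\alpha_j\le C\ell_j^2$, so $s_\nu\le2n^{-1/10}$ for large $n$.

The martingale $\sum_{j<k\wedge\nu}\alpha_j\xi_{j+1}/\ell_j$ has second moment at most $C\,\mathbb Es_\nu\to0$. Also $\mathbb E\sum_{j<\nu}\alpha_j|\xi_{j+1}|^2=\mathbb Es_\nu\to0$. Doob's inequality and summation by parts give
$$\sum_{j<k}\alpha_j\xi_{j+1}=o(\ell_k).$$
This and the following estimates hold uniformly in $k\le\nu$, with probability tending to one. From
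$$m_k=m_0+s_k\Delta+\sum_{j<k}\alpha_j\xi_{j+1}-\sum_{j<k}\alpha_jm_j$$
we first obtain $\max_{j\le k}|m_j|=O(\ell_k)$. The recursions then give
$$m_k=m_0+s_k\Delta+o(\ell_k),\quad u_k=u_0+O(s_k\ell_k),\quad V_k=V_0+O(s_k\ell_k^2),\quad S_k=1+o(1).$$
Hence $\alpha_k=(1+o(1))q(s_k)$, and the stop is caused by $s_\nu\ge n^{-1/10}$.

Since $\alpha_k=o(\ell_k)$, we have $\int_{s_k}^{s_{k+1}}ds/q(s)=1+o(1)$. The integral beyond $s_\nu$ is $O(n^{1/10})$. Summing over $k<\nu$ gives
$$\nu=(1+o(1))T_n .$$
Throughout this phase $m_k=o(1)$, so $N_\beta>\nu$. By Lemma 5(3), $V_\nu\ge cn^{-2/5}$.

*The recovery phase.* Move the origin to the new mean. Before time $N_\beta$ we have $|m|>\beta|\Delta|$ and
$$\mathbb E_t|m'|^2-|m|^2\le-\alpha|m|^2+\alpha^2 .$$
If $\alpha>|m|^2/2$, then $\alpha$ is bounded below and $|m|^2<2$. In that case the next Gaussian input gives $|m'|\le\beta|\Delta|$ with probability at least $c$. So, for large $C$, the function $(|m|^2+C)\mathbf 1\{|m|>\beta|\Delta|\}$ has drift at most $-\alpha|m|^2/2$ before $N_\beta$.

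Condition on a state at time $\nu$ satisfying the estimates above. Summing the drift shows that $\sum\alpha_k|m_k|^2$ over $\nu\le k<N_\beta$ has bounded expectation. The same then holds for $\sum\alpha_k$ and $\sum\alpha_k|e_k|^2$.

By (2), on this interval $\sup S_k=O_{\rm p}(1)$ and $V_k\ge V_\nu\exp(-5\sum\alpha_j)$. Since $\alpha\ge V/(5S)$,
$$N_\beta-\nu\le\frac{\sum\alpha_k}{\inf\alpha_k}=O_{\rm p}(n^{2/5})=o_{\rm p}(T_n).$$
This proves (b). ∎

### 6.6 Proof of Proposition 4

Let $k=\lfloor cn^{2/3}\rfloor$. By the law of large numbers, $\sum_{j\le k}|x_j|\le Ck$ with probability tending to one. On this event, for large $n$, we have $|m|\le Ck/n$ and $v\ge1/4$ as long as all earlier time constants are at least $n/(2B)$. The sum of $|m|^2/v$ over these steps is at most $Ck^3/n^2$, which is at most $1/2$ for small $c$. Since $\tau'\ge(1-|m'|^2/v')\tau$, the bound $\tau\ge n/(2B)$ persists for all $k$ steps by induction. ∎

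## 7 Conclusion and Future Work

Estimating the oracle rate from the tracker's own averages turns an estimation rule into a prediction rule. SMT remains consistent under independent and weakly correlated Gaussian noise, and in high dimension it loses consistency at autocorrelation $1/3$. Its delay after a jump grows as the square root of the preceding stationary period.

Two questions remain open. The first is the behavior in the window $r/(3r+2)\le\phi\le(r+2)/(3r+2)$, which closes only as $r\to\infty$. The second concerns the full Cogra loop. There the parameter update changes the correlation of the gradients, so the threshold may differ.
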